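# Arm Motion Is Not a Lumped Disturbance: An Obstruction to Exact Hovering of Dual-Arm Aerial Manipulators with Bounded Thrust and Smooth Yaw

Claude

*Autonomous unpublished manuscript*

**Abstract**—Controllers for aerial manipulators often merge the reaction of the arms and the external disturbances into one bounded force, which RISE (robust integral of the sign of the error) feedback then cancels asymptotically. This paper shows that the two are not interchangeable on an underactuated multirotor. The vehicle considered has its nominal CoM (center of mass) directly below the controlled body origin, bounded nonnegative thrust, and a yaw rate subject to a fixed smoothness bound. First, a small open-loop figure-eight stroke of the CoM is shown to damp the frictionless attitude dynamics of exact hovering, while the reversed stroke excites them. Next, the two strokes are combined into a smooth periodic arm motion, with arbitrarily small displacement, velocity, and acceleration, under which no exact hover exists. Every flight with bounded rates then has a persistent position error, whatever its initial state and even with full preview. In contrast, every small external force of size $\varepsilon$ in a fixed vertical plane is compatible with an exact hover of tilt $O(\varepsilon^{1/3})$, and this exponent is sharp.

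**Index Terms**—Dual-arm aerial manipulator, zero dynamics, stable inversion, Lyapunov techniques.

## I. Introduction

A multirotor carrying two arms is expected to hold its position while the arms work. Since the arms move the CoM, they exert a force on the vehicle. Wang *et al.* [1] combine the unmeasured part of this force with the external disturbance and assume that the sum and its first two derivatives are bounded. They then derive asymptotic position tracking from RISE feedback [2] and a deep neural network. Their design treats the control force as an arbitrary vector, whereas a multirotor can push only along one body axis.

The effect of this restriction is well studied for rigid vehicles. Hauser *et al.* [3] and Martin *et al.* [4] analyze the pendulum-like zero dynamics of VTOL aircraft. Nguyen *et al.* [5], whose setting is closest to the present one, show that a rigidly attached tool tip must lie above the CoM for internal stability. Franchi [6] reviews the resulting alternative: under exact positioning, the body either swings without damping or falls. For aerial manipulators, Tariq and Akhtar [7] avoid internal dynamics by controlling the CoM instead of the body origin. Hanging arms put the body origin above the CoM, which is the favorable, swinging case.

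General tracking theory does not decide whether exact hovering is feasible in this case. Grizzle *et al.* [8] give necessary conditions for one analytic compensator to track an open set of references, but these do not exclude a solution planned with preview. Devasia *et al.* [9] construct such solutions for small signals when the zero dynamics are hyperbolic. For nonhyperbolic zero dynamics, Devasia [10] gives approximate inverses.

This paper therefore asks: *if a small force can be rejected exactly when it comes from outside, can it also be rejected when it comes from the arms?* The answer is no. For the hanging configuration, with bounded nonnegative thrust and a fixed smoothness bound on the yaw rate, the contributions are as follows.

1. A figure-eight stroke in the plane of symmetry damps both pitch and roll of the hovering dynamics down to an arbitrarily small residual. Unlike damping by feedback-driven moving masses [11], the stroke uses no measurement (Theorem 1).
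2. There are arbitrarily small periodic arm motions under which no three-dimensional flight hovers exactly, and no flight with bounded rates converges to a set point (Theorem 2). To our knowledge, no obstruction that survives full preview was previously known for small motions in the favorable configuration.
3. Every small external force in a fixed vertical plane, resonant or not, admits an exact hover. The worst-case tilt is of the order of the cube root of the force (Theorem 3).

Two established ideas are used. Theorem 1 is a higher-order form of Lie bracket averaging [12]. Theorem 3 uses the velocity bound for action minimizers from Mather's theory [13]. Kunze and Ortega [14] and Verzini [15] likewise obtain bounded orbits of nonperiodic problems variationally.

Section II gives the model, and Section III designs the arm motions. Section IV states and proves the theorems. Section V relates them to RISE control, and Section VI concludes.

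## II. Modeling

### A. Kinematic model

Let $p\in\mathbb R^3$ be the position of the body origin, $R=[b_1,b_2,b_3]\in SO(3)$ the attitude, and $\omega$ the body angular velocity. The standard basis is $e_x,e_y,e_z$, and the *tilt* is the angle between $b_3$ and $e_z$. Let $r(t)$ be the CoM of the whole system in the body frame.

When the two arms move their shoulder and elbow pitch joints symmetrically, $r$ is the endpoint of a planar two-link chain in the body $xz$-plane. Unless the two link vectors are parallel, the map from joint angles to $r$ is a local diffeomorphism onto that plane.

*Assumption 1:* At some such nonsingular posture, $r=r_0=-\ell e_z$ with $\ell>0$.

Every smooth planar curve $r(t)$ near $r_0$ is then produced by a joint motion, and is called an *arm motion*. Units are chosen so that $\ell$, gravity, and the total mass equal one. Write

$$r=\rho\,(\sin\beta\,e_x-\cos\beta\,e_z),\qquad \alpha=\tan\beta .$$

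The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of the time derivatives of orders $0,\dots,k$.

### B. Dynamic model

With the control force directed along $b_3$, the momentum balance [1, (4)–(5)] reads

$$\ddot p+e_z+\frac{d^2}{dt^2}(Rr)+F_f(\dot p)+F_d=f\,b_3. \tag{1}$$

Here $f$ is the thrust. The external force $F_d(t)$ and the friction $F_f$ are continuous, and $F_f(0)=0$.

*Assumption 2:* For fixed constants $\bar f\ge3$ and $\bar h\ge0$,

$$0\le f\le\bar f,\qquad \omega_3=h(t,b_2). \tag{2}$$

The function $h$ is defined for $t\in\mathbb R$ and $|b_2|\le1$. It and its partial derivatives up to second order are bounded by $\bar h$ and are $\bar h$-Lipschitz.

The controller may choose $h$ after seeing the whole arm motion. Thus (2) covers zero yaw rate, heading feedback $h=k_\psi\,e_x\cdot b_2$ with $|k_\psi|\le\bar h$, and every yaw-rate signal with $\|\omega_3\|_{C^3}\le\bar h$. It also covers every motion that stays in the plane of symmetry.

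A *flight* is a triple $(p,R,f)$ that satisfies (1)–(2) almost everywhere, with $\dot p$ and $\omega$ locally Lipschitz. The torques are whatever the motion requires. A *hover* is a flight with constant $p$. Both assumptions are in force throughout.

## III. Arm Motion Design

### A. Dynamics of exact hovering

Introduce the frame $Q=[q_1,q_2,q_3]$ with

$$q_1=\cos\beta\,b_1+\sin\beta\,b_3,\quad q_2=b_2,\quad q_3=\cos\beta\,b_3-\sin\beta\,b_1 .$$

Then $Rr=-\rho q_3$ and $b_3=\cos\beta\,(q_3+\alpha q_1)$. Define $P=(P_1,P_2)$ and $s$ by

$$\begin{aligned}
\dot q_1&=\rho^{-2}P_1q_3+sq_2,\qquad \dot q_2=\rho^{-2}P_2q_3-sq_1,\\
\dot q_3&=-\rho^{-2}(P_1q_1+P_2q_2).
\end{aligned}\tag{3}$$

Since $\omega_3=\dot b_1\cdot b_2=s\cos\beta+\rho^{-2}P_2\sin\beta$, condition (2) gives

$$s=h\sqrt{1+\alpha^2}-\alpha\rho^{-2}P_2. \tag{4}$$

Put $(n_1,n_2,z)=Q^\top e_z$, $n=(n_1,n_2)$, and $d_i=F_d\cdot q_i$. For constant $p$, projecting (1) onto $q_3,q_1,q_2$ yields

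$$f\cos\beta=\rho^{-3}|P|^2+z-\ddot\rho+d_3, \tag{5}$$

$$\begin{aligned}
\dot P_1&=sP_2-\rho(n_1+d_1)+\alpha\rho f\cos\beta,\\
\dot P_2&=-sP_1-\rho(n_2+d_2).
\end{aligned}\tag{6}$$

Hovers are therefore exactly the solutions $(Q,P)$ of (3)–(6) for which $0\le f\le\bar f$.

The following auxiliary functions will be used:

$$w=P\cdot n,\qquad \lambda=|P|^2+z,\qquad E=\tfrac12|P|^2+1-z .$$

From (3),

$$\dot n_1=\rho^{-2}zP_1+sn_2,\quad \dot n_2=\rho^{-2}zP_2-sn_1,\quad \dot z=-\rho^{-2}w. \tag{7}$$

For $r=r_0$ and $F_d=0$, the system is a spherical pendulum with conserved energy $E$. For $\alpha\neq0$, the thrust line misses the CoM, so the thrust does work on the swing. By (5), that thrust depends on the swing velocity.

### B. Figure-eight stroke

Take $k=2$, or take $k=4$ if $\bar h=0$. For $0<\kappa\le1/16$, $0<\nu<1$, and $\sigma=\pm1$, the stroke is

$$\alpha=\kappa\nu^k\cos\tau,\qquad \rho=1+\sigma\kappa\nu^k\sin2\tau,\qquad \tau=t/\nu. \tag{8}$$

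The *forward* stroke $\sigma=1$ and the *reversed* stroke $\sigma=-1$ trace the same figure eight in opposite directions. Both satisfy $|\ddot\rho|\le1/4$. Define

$$\gamma=\kappa^3\nu^{3k-1}.$$

### C. Composite motion

Set

$$B=3(\bar f+1),\qquad T_0=\frac1{16(\bar h+1)B},\qquad T_1=\frac{18}{\gamma}\ln\frac1\nu .$$

Choose, independently of $\nu$, a smooth function $a\ge0$ supported in $(0,T_0)$ with $\|a\|_{C^k}\le\kappa$ and $A=\int a\,dt>0$. The composite motion has three stages:

1. the forward stroke for a time $T_1$;
2. the *pulse* $\alpha=a$, $\rho=1$ for a time $T_0$;
3. the reversed stroke for a time $T_1$.

Each stroke is switched on and off during additional unit intervals, by multiplying $\alpha$ and $\rho-1$ by a fixed smooth cutoff. The sequence repeats with period $T=2T_1+T_0+4$. The resulting motion is smooth, and for an absolute constant $C_0$,

$$\|r-r_0\|_{C^k}\le C_0\kappa\quad\text{for all }\nu<1. \tag{9}$$

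## IV. Stability and Feasibility Analysis

**Theorem 1:** Let $k=2$, or let $k=4$ and $\bar h=0$. There are $C,\nu_0>0$, depending only on $\kappa,\bar f,\bar h$, with the following property. If $\nu\le\nu_0$ and $|F_d|\le\nu^{3k}$, every hover on $[t_1,t_2]$ under the stroke (8) satisfies

$$\begin{aligned}
E(t_2)&\le e^{-\gamma(t_2-t_1)/18}E(t_1)+C\nu &&\text{if }\sigma=1,\\
E(t_1)&\le e^{-\gamma(t_2-t_1)/18}E(t_2)+C\nu &&\text{if }\sigma=-1.
\end{aligned}\tag{10}$$

Moreover, for $\sigma=1$ and any admissible $h$, every initial state $(Q,P)$ with $E\le1/2$ generates a hover for all later times.

*Proof:* By (5), for small $\nu$ every hover stays in the compact set

$$\mathcal D=\{(Q,P):\ |P|^2\le\bar f+2,\ \lambda\ge-\tfrac12\}.$$

We prove (10) for all solutions of (3)–(6) in $\mathcal D$ by correcting $E$ to a Lyapunov function. All error terms are uniform on $\mathcal D$ and in $h$, and $\langle\cdot\rangle$ denotes the mean over $\tau$. Until Step 4, take $F_d=0$.

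*Step 1: Expansion.* On functions of $(t,Q,P,\tau)$, differentiation along solutions is

$$\frac d{dt}=\nu^{-1}\partial_\tau+\mathcal L+\nu^k\mathcal F,$$

where $\mathcal L$ is $\partial_t$ plus the vector field for $r=r_0$. Using $2\cos\tau\sin2\tau=\sin\tau+\sin3\tau$ in the term $-\alpha\rho\ddot\rho$ of (6), one finds $\mathcal F=\mathcal F_0+O(\nu^k)$ with

$$\mathcal F_0=\kappa\cos\tau\,X+\sigma\kappa\sin2\tau\,Y+2\sigma\kappa^2\nu^{k-2}(\sin\tau+\sin3\tau)\,Z. \tag{11}$$

Here $Z=\partial/\partial P_1$, and $X,Y$ are the derivatives of the vector field with respect to $\alpha,\rho$. By (4)–(7),

$$\begin{gathered}
XP_1=P_1^2+z,\quad XP_2=P_1P_2,\quad Xn_1=-P_2n_2,\quad Xn_2=P_2n_1,\quad Xz=0,\\
YP=-n,\qquad Yn=-2zP,\qquad Yz=2w .
\end{gathered}$$

In particular, $XE=\lambda P_1$, $YE=-3w$, and $ZE=P_1$.

Let $\mu=\langle\rho^{-2}\rangle=1+O(\nu^{2k})$ and $W_0=\frac\mu2|P|^2+1-z$. The terms containing $s$ cancel in $\dot W_0$, which leaves

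$$\dot W_0=(\rho^{-2}-\mu\rho)w+\mu\alpha P_1\big(\rho^{-2}|P|^2+\rho z-\rho\ddot\rho\big)=:\nu^kG .$$

The first term has zero mean because $\langle\rho\rangle=1$. The second changes sign under $\tau\mapsto\tau+\pi$. Hence $\langle G\rangle=0$ exactly. Also, $G=G^0+O(\nu^k)$ with $G^0=\mathcal F_0E$, coefficientwise as polynomials in $(P,n,z)$.

*Step 2: Removal of oscillating terms.* For a function $U$ with zero mean, let $U_j$ be its $j$th zero-mean primitive in $\tau$, and put

$$S_mU=\sum_{j=1}^m(-\nu)^j\mathcal L^{j-1}U_j .$$

Its derivative telescopes:

$$\frac d{dt}S_mU=-U+(-\nu)^m\mathcal L^mU_m+\nu^k\mathcal FS_mU. \tag{12}$$

Apply (12) with $U=G$ and $m=2k$. For $k=4$, all functions are smooth since $h=0$. For $k=2$, the last term of $S_4G$ contains derivatives of $h$ up to second order. It is therefore Lipschitz in $(t,Q,P)$, which gives the same error bounds almost everywhere along solutions. Thus $W_1=W_0+\nu^kS_{2k}G$ satisfies

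$$\dot W_1=\nu^{2k}H+O(\nu^{3k}),\qquad H=\sum_{j=1}^{k-1}(-\nu)^j\mathcal F_0\mathcal L^{j-1}G^0_j .$$

In both cases $H$ does not involve $h$. A second application of (12) shows that $W_2=W_1+\nu^{2k}S_k(H-\langle H\rangle)$ satisfies

$$\dot W_2=\nu^{2k}\langle H\rangle+O(\nu^{3k}). \tag{13}$$

*Step 3: The mean.* In the term $j=1$, only the first harmonics of (11) contribute:

$$\langle\mathcal F_0G_1^0\rangle=\sigma\kappa^3\nu^{k-2}\big[Z(\lambda P_1)-XP_1\big]=\sigma\kappa^3\nu^{k-2}(2P_1^2+P_2^2).$$

For $k=2$ there are no other terms, and we set $W_3=W_2$.

For $k=4$, the remaining means are

$$\begin{aligned}
\langle\mathcal F_0\mathcal LG_2^0\rangle&=-\tfrac{\kappa^2}2X\mathcal LXE-\tfrac{\kappa^2}8Y\mathcal LYE+O(\nu^2),\\
\langle\mathcal F_0\mathcal L^2G_3^0\rangle&=O(\nu^2).
\end{aligned}$$

The first of these enters (13) at order $\nu^{10}$ and would dominate $\gamma$, but its leading part is a total derivative. Indeed, for $h=0$,

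$$\mathcal LP=-n,\quad \mathcal Ln=zP,\quad \mathcal Lz=-w,\quad \mathcal L\lambda=-3w,\quad \mathcal Lw=z\lambda-1 .$$

Together with $X\lambda=2\lambda P_1$, $Xw=\lambda n_1$, and $Y\lambda=0$, these give

$$\begin{aligned}
X\mathcal LXE&=-6\lambda P_1n_1-3wP_1^2+(\lambda-3z)w=\mathcal L\chi,\\
Y\mathcal LYE&=-6\lambda w=\mathcal L(\lambda^2),
\end{aligned}$$

where

$$\chi=\lambda P_1^2-6n_1^2+(\lambda-3z)(2P_1^2-z).$$

We therefore set $W_3=W_2+\kappa^2\nu^{10}(\chi/2+\lambda^2/8)$. For either value of $k$,

$$\dot W_3=-\sigma\gamma\,(2P_1^2+P_2^2)+O(\nu^{3k}). \tag{14}$$

*Step 4: Lyapunov function.* Choose $W=W_3+\frac12\sigma\gamma w$, so that $W=E+O(\nu^{k+1})$. For every $h$, one has $\mathcal Lw=z|P|^2-|n|^2$. Restoring $F_d$ changes $\dot W$ by $O(\nu^{3k})$, since $W$ is uniformly Lipschitz in $P$. Hence (14) gives

$$\sigma\dot W\le-\frac\gamma2\big(|P|^2+|n|^2\big)+O(\nu^{3k}).$$

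On $\mathcal D$ we have $|P|^2+|n|^2\ge E/9$. If $z\ge-3/4$, this follows from $|n|^2=1-z^2\ge(1-z)/4$. Otherwise $\lambda\ge-1/2$ forces $|P|^2\ge1/4$, and then $E\le9|P|^2$. Consequently,

$$\sigma\dot W\le-\frac\gamma{18}(W-C\nu).$$

Integrating forward in time for $\sigma=1$, and backward for $\sigma=-1$, proves (10).

Finally, let $\sigma=1$ and $E\le1/2$ initially. The set $\{E\le0.6\}$ lies in the interior of $\mathcal D$, so for small $\nu$ the solution cannot leave it, by (10). On this set $0.4\le\lambda\le2.2$, and (5) gives $0<f<3$. The solution is thus a hover for all later times. ∎

The second inequality in (10) says that a hover can survive a long reversed stroke only if it starts almost at rest. This is the source of the obstruction.

**Theorem 2:** Fix $\bar f$ and $\bar h$. For every $\varepsilon>0$ there is a smooth periodic arm motion, of some period $T$, with $\|r-r_0\|_{C^2}\le\varepsilon$ and the following properties.

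(i) For $F_d=0$, no hover exists on $[0,T]$.

(ii) For every $\Lambda>0$ there is $\eta>0$ such that, if $|F_d|\le\eta$, every flight on $[0,\infty)$ with $|\dot p|,|\omega|,|\dot\omega|\le\Lambda$ satisfies

$$\max_{jT\le t\le(j+1)T}|p(t)-p_d|\ge\eta$$

for every constant $p_d\in\mathbb R^3$ and every integer $j\ge0$.

If $\bar h=0$, the motion can be chosen with $\|r-r_0\|_{C^4}\le\varepsilon$.

*Proof:* Use the composite motion with $C_0\kappa\le\varepsilon$, so that (9) gives the size bounds. Put $\delta=A^2/128$, which does not depend on $\nu$. Suppose that a hover exists on $[0,T]$ with $F_d=0$, and let $[t_-,t_+]$ be the interval of the pulse.

The function $E$ is bounded on $\mathcal D$, and $e^{-\gamma T_1/18}=\nu$. By Theorem 1, $E=O(\nu)$ both at the end of the forward stroke and at the start of the reversed stroke. On the switching intervals, $P$ is bounded by (5), and

$$\dot E=(\rho^{-2}-\rho)w+\alpha\rho P_1f\cos\beta=O(\nu^k).$$

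We may therefore fix $\nu$, independently of the hover and of $h$, so that

$$E(t_-)\le\delta,\qquad E(t_+)\le\delta. \tag{15}$$

Now consider the pulse, and let $\xi=(|P|^2+|n|^2)^{1/2}$. Since $\xi^2\le2E$, we have $\xi(t_-)\le A/8$, and also $z(t_-)>0$. During the pulse, $\lambda=f\cos\beta\in[0,\bar f]$. Equations (6)–(7) give

$$\tfrac12\tfrac d{dt}\xi^2=(z-1)w+a\lambda P_1\le\xi^2+\bar fa\,\xi .$$

By Gronwall's inequality and $A\le T_0$,

$$\xi\le e^{T_0}(\bar f+\tfrac18)A\le BA\le\tfrac1{16}.$$

By continuity, $z$ stays positive, so $\lambda\ge z\ge1/2$. By (4), $|s|\le2\bar h+1$. It follows that

$$\dot P_1\ge\frac a2-2(\bar h+1)BA,\qquad P_1(t_+)\ge-\frac A8+\frac A2-\frac A8=\frac A4 .$$

Hence $E(t_+)\ge A^2/32=4\delta$. This contradicts (15) and proves (i).

Suppose that (ii) fails for some $\Lambda$. After translation in space and by multiples of $T$ in time, there are flights $(p_i,R_i,f_i)$ on $[0,T]$ that obey the bound $\Lambda$, with $p_i\to0$ and $F_{d,i}\to0$ uniformly. By (1), $\ddot p_i$ is uniformly bounded. Hence $\dot p_i\to0$ uniformly and $\ddot p_i\to0$ weak-* in $L^\infty$.

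Along a subsequence, $R_i\to R$ in $C^1$, while $\ddot R_i\to\ddot R$ and $f_i\to f$ weak-*. By the Arzelà–Ascoli theorem, the yaw functions $h_i$ may also be assumed to converge locally uniformly to an admissible $h$. Equations (1) and (2) pass to the limit. The limit is a hover on $[0,T]$ with $F_d=0$, contrary to (i). ∎

The next result shows that neither a small planar external force nor a small vertical motion of the CoM can cause such an obstruction.

**Theorem 3:** There are absolute constants $C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(i) Let $\beta\equiv0$ and $\|\rho-1\|_{C^2}\le\varepsilon$. For every continuous force $F_d=(d_x,0,d_z)$ with $|F_d|\le\varepsilon$, there is a hover on $\mathbb R$ with zero yaw rate. Its tilt, $|\omega|$, and $|\dot\omega|$ are at most $C\varepsilon^{1/3}$, and $|f-1|\le C\varepsilon^{2/3}$.

(ii) For $r=r_0$ and $F_d=\varepsilon\cos t\,e_x$, the tilt of every hover on $[0,\infty)$ has upper limit at least $\varepsilon^{1/3}/2$.

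*Proof:* (i) Take $h=0$, $P_2=0$, $q_2=e_y$, and $q_1=(\cos\theta,0,\sin\theta)$. Then (3)–(6) reduce to Hamilton's equations in $(\theta,P_1)$ for

$$\frac{P_1^2}{2\rho^2}+\rho(1+d_z)(1-\cos\theta)+\rho d_x\sin\theta=E+\varepsilon V(t,\theta,P_1).$$

The function $V$ vanishes at the origin. Near the origin, its derivatives in $(\theta,P_1)$ up to second order are bounded by an absolute constant.

Let $(\varphi,I)$ be the action–angle variables of the free pendulum. In one degree of freedom the Birkhoff normal form converges [16]. Thus $(\theta,P_1)$ is an analytic function of $(\sqrt{2I}\sin\varphi,\sqrt{2I}\cos\varphi)$ near the origin, and $E=\mathcal E(I)=I-I^2/16+O(I^3)$ with $\mathcal E$ analytic. Consequently,

$$|\partial_I^i\partial_\varphi^jV|\le CI^{1/2-i},\qquad i+j\le2 .$$

For a constant $M$ to be chosen, set

$$I_0=M\varepsilon^{2/3},\qquad I=I_0(1+y),\qquad \vartheta=\mathcal E'(I_0)t-\varphi,\qquad t'=I_0t .$$

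In the time $t'$, the variables $(\vartheta,y)$ have the Hamiltonian

$$-I_0^{-2}\big[\mathcal E(I)-\mathcal E(I_0)-\mathcal E'(I_0)(I-I_0)+\varepsilon V\big]=\frac{y^2}{16}+N(t',\vartheta,y).$$

For $|y|\le1/2$, the $C^2$ norm of $N$ in $(\vartheta,y)$ is at most $C(I_0+M^{-3/2})$. Multiply $N$ by a fixed cutoff that is supported in $|y|<1/2$ and equals one for $|y|\le1/4$. Fix $\delta_*=10^{-5}$. Choose first $M$ and then $\varepsilon_0$ so that the modified $N$ has $C^2$ norm at most $\delta_*$.

The modified Hamiltonian is uniformly convex in $y$, and its Lagrangian $L(t',\vartheta,u)$ satisfies

$$|L-4u^2|\le\delta_*,\qquad |\partial_\vartheta L|\le\delta_* .$$

Minimize the action on $[-j,j]$ over all $H^1$ curves in $\mathbb R/2\pi\mathbb Z$ with both endpoints at $0$, allowing every winding number. The direct method gives a minimizer, and it solves Hamilton's equations.

On any subinterval of length $S=\delta_*^{-1/2}$, compare the minimizer with the shortest arc between the same endpoints, traversed at constant speed. With $u=d\vartheta/dt'$, this gives

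$$4\int u^2\,dt'\le\frac{4\pi^2}S+2\delta_*S .$$

Hence $|u|\le4\sqrt{\delta_*}$ somewhere in the subinterval. Hamilton's equations give $|u-y/8|\le\delta_*$ and $|dy/dt'|\le\delta_*$. Therefore $|y|\le35\sqrt{\delta_*}<1/4$ on the whole subinterval, and thus on $[-j,j]$ for large $j$. The cutoff is never active.

As $j\to\infty$, a subsequence converges locally uniformly to a solution on $\mathbb R$ with $I\le2I_0$. For this solution, $|\theta|+|P_1|\le C\varepsilon^{1/3}$. The other bounds follow from (3), (5), and (6). In particular, $0<f<3$ for small $\varepsilon_0$.

(ii) Let $x$ and $z$ be the first and third components of $b_3$. Equation (1) gives

$$\ddot x+fx=\varepsilon\cos t,\qquad \ddot z+fz=1,\qquad f=|\dot b_3|^2+z+\varepsilon x\cos t .$$

The last identity shows that $\dot b_3$ is bounded. Suppose that the tilt is eventually at most $\Theta\le1/3$.

The second identity and $f\ge0$ bound the upper time average of $f$ by $1/\cos\Theta\le1+\Theta^2$. The third gives $f\ge1-\Theta^2/2-\varepsilon\Theta$. Hence the upper time average of $|f-1|$ is at most $2\Theta^2+2\varepsilon\Theta$.

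Multiply $\ddot x+x=(1-f)x+\varepsilon\cos t$ by $\cos t$ and average. The left side averages to zero, so

$$\frac\varepsilon2\le2\Theta^3+2\varepsilon\Theta^2\le2\Theta^3+\frac\varepsilon4 .$$

Thus $\Theta\ge\varepsilon^{1/3}/2$, which proves (ii) for small $\varepsilon_0$. ∎

## V. Consequences for RISE-Based Designs

### A. The same force from two sources

On a level, nonrotating vehicle, the lumped uncertainty of [1] is $F=F_d+\ddot r$. Let $r_*$ be the motion of Theorem 2 with $\varepsilon\le\varepsilon_0$. The following two situations have the same $F$ at that attitude.

| Source of the force | Arm motion | External force | Exact hover |
|---|---|---|---|
| Outside | $r_0$ | $\ddot r_*$ | Exists, with tilt $O(\varepsilon^{1/3})$ |
| Arms | $r_*$ | $0$ | Does not exist at any tilt |

For zero yaw rate, $r_*$ can be chosen so that this $F$ and its first two derivatives are all at most $\varepsilon$. These are the three quantities bounded in [1, Assumption 1]. Making them small at the nominal attitude therefore does not guarantee that asymptotic regulation is possible.

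This does not contradict a convergence theorem for a vehicle that can apply an arbitrary force vector. It shows that such a theorem does not transfer to flights satisfying (2) with bounded rates. Under $r_*$, no choice of gains, network, or observer makes such a flight converge to a set point.

### B. Scope

The results are analytical, and no experiments are reported. The motion $r_*$ has a fast stroke and a very long period, and the error floor $\eta$ comes from compactness and is not estimated. Without friction it is at most $\varepsilon$, because a level vehicle can hold its CoM fixed. The obstruction thus concerns exact and arbitrarily accurate regulation.

Assumption 2 constrains the yaw rate actually flown, and $\bar h$ is fixed before the arm motion. Yaw oscillations that violate this bound are not covered. Theorem 3(i) is a feasibility result, and its hover may depend on the whole future of $F_d$.

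## VI. Conclusions

For a multirotor with hanging arms, bounded nonnegative thrust, and a fixed smoothness bound on the yaw rate, arm motion cannot be replaced by an equivalent external force. Every small planar force admits an exact hover, with a sharp cube-root bound on the tilt. Moving arms can instead damp or excite the hovering dynamics, depending on the direction of their stroke, and arbitrarily small strokes can eliminate every exact hover. Whether Theorem 3(i) extends to forces that are not confined to a plane remains open.
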